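# Identification conditions for nonignorable nonresponse data with a general link and no instrumental variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identification under nonignorable nonresponse when the respondents follow a linear regression model and every covariate may enter the response mechanism, so that there is no instrument. With the Logistic link, this model is known to say nothing about the coefficient of the outcome, and with normal residuals it is unidentifiable for every link. We determine how far these two failures extend. For the Probit, Robit, complementary log-log and log-log links, a continuous covariate that affects the response rate identifies the model if and only if the respondents' residual is asymmetric or the coefficient is zero. Otherwise exactly two parameter values remain. The residual distribution is arbitrary and the covariate may be bounded. For general links, we show that the Logistic link is, up to bounded oscillating perturbations, the only one for which knowing the sign of the coefficient is not enough. Finally, for normal respondents, we give a necessary and sufficient condition on the link for a three-level covariate, or two binary covariates, to identify the coefficient up to sign.

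## 1. Introduction

When the chance of observing an outcome depends on the outcome itself, the data are missing not at random (MNAR), and different models can produce the same observed distribution. The usual remedy is an instrument, or shadow variable, which predicts the outcome but is excluded from the response mechanism (D'Haultfœuille, 2010; Wang et al., 2014). Instruments remain the basis of current methods (Lee et al., 2026), although useful ones can be hard to find (Bücker, 2026).

Without an instrument, one must model the outcome. Miao et al. (2016) assumed a normal distribution for the complete data. They showed that the magnitude of the coefficient $\beta$ of the outcome is always identified, and that its sign is identified for the Probit and Robit links but not always for the Logistic link. An assumption on the complete data cannot be checked directly, so much later work models the respondents' outcome instead (Riddles et al., 2016).

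For respondents' models, Morikawa and Kim (2021) reduced identification to the injectivity of an integral. That integral is explicit for the Logistic link, which is the case solved by Liu et al. (2022), Beppu et al. (2022) and Li et al. (2023). In particular, Li et al. (2023) proved that a location model for the respondents is identifiable if and only if its mean is not a linear function of the covariates in the response mechanism. Beppu and Morikawa (2023) were able to treat general links by combining a categorical instrument with a monotone likelihood ratio. To motivate the instrument, their Example 3.1 exhibits two parameter values that no link can separate when the respondents follow a normal linear model.

These two values differ by a reflection of the residual. This suggests a question: is the reflection the only ambiguity? If it is, an instrument is needed only to determine a sign, and is not needed at all when the residual is skewed. To our knowledge, the identified set of this model has not been determined for any non-Logistic link.

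In this paper, we show that the reflection is the only ambiguity for the Probit, Robit, complementary log-log and log-log links, whatever the residual distribution (Theorem 3.4). We then prove that the further ambiguity of the Logistic link essentially characterizes it (Theorem 3.5). Lastly, we find the links for which three covariate values suffice (Theorem 3.8). No exclusion restriction, completeness, monotone likelihood ratio or nonlinearity of the mean is assumed.

Section 2 sets up the model and Section 3 states the results. Section 4 applies them to the scenarios of Beppu and Morikawa (2023), and Section 5 concludes. The proofs are in the Appendix.

## 2. Basic setup

### 2.1 Observed likelihood

Let $x$ be a fully observed covariate vector with support $\mathcal S_x$, let $y$ be the outcome, and let $\delta$ indicate that $y$ is observed. The data determine the law of $x$, the response rate $P(\delta=1\mid x)$, and the law of $y$ given $(x,\delta=1)$. We assume the following throughout.

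- **(C1)** Given $\delta=1$, $y=\gamma^\top x+\varepsilon$, where $\varepsilon$ is independent of $x$ and has a nondegenerate distribution $F$. The set $\mathcal S_x$ is not contained in an affine hyperplane.
- **(C2)** $P(\delta=1\mid x,y)=\Psi(\alpha_0+\alpha_1^\top x+\beta y)$, where $\Psi$ is a known, continuous, strictly increasing distribution function on $\mathbb R$.

The intercept of the regression is part of $\varepsilon$, and $x$ may include dummy variables or basis functions. Both $\gamma$ and $F$ are identified from the respondents. Expectations involving $\varepsilon$ are always taken under $F$. It remains to identify $\phi=(\alpha_0,\alpha_1,\beta)$, which then determines the joint distribution.

### 2.2 Nonresponse odds

Define
$$w(t)=\frac{1-\Psi(t)}{\Psi(t)},\qquad G_\beta(t)=E\{w(t+\beta\varepsilon)\},\qquad b=\alpha_1+\beta\gamma .$$
By Bayes' formula, the observable odds of nonresponse are
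$$R(x):=\frac{P(\delta=0\mid x)}{P(\delta=1\mid x)}=G_\beta(\alpha_0+b^\top x). \tag{1}$$
We restrict the parameter space by

- **(C3)** $\beta\in\mathcal B:=\{\beta: G_\beta(t)<\infty\text{ for all }t\in\mathbb R\}$.

This is the integrability condition (C6) of Beppu and Morikawa (2023), required for every value of the intercept. For $\beta\in\mathcal B$, dominated convergence and Fatou's lemma show that $G_\beta$ is a continuous, strictly decreasing bijection from $\mathbb R$ onto $(0,\infty)$.

## 3. Identifiability

### 3.1 Definition of identification

Let $\mathcal I(\phi)$ be the set of parameters satisfying (C3) that give the same observed distribution as $\phi$. The model is identifiable at $\phi$ if $\mathcal I(\phi)=\{\phi\}$. The first statement below is the criterion of Morikawa and Kim (2021) for our model.

**Lemma 3.1.** *We have $\phi'\in\mathcal I(\phi)$ if and only if $G_{\beta'}(\alpha_0'+b'^\top x)=G_\beta(\alpha_0+b^\top x)$ on $\mathcal S_x$. Distinct elements of $\mathcal I(\phi)$ have distinct values of $\beta'$.*

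If the response rate is constant, then $b=0$ and every $\beta'\in\mathcal B$ is compatible with the data. We therefore always require the response rate to vary. Two further obstructions are known.

**Example 3.2 (Reflection).** Suppose that $F$ is symmetric about $\mu$. Then $\beta\varepsilon$ and $2\beta\mu-\beta\varepsilon$ have the same law. Hence, for every link, $\mathcal I(\phi)$ contains
$$\phi^*=(\alpha_0+2\beta\mu,\ \alpha_1+2\beta\gamma,\ -\beta).$$
Example 3.1 of Beppu and Morikawa (2023) is a normal case of this.

**Example 3.3 (Logistic link).** Call $\Psi$ Logistic if $\operatorname{logit}\Psi$ is affine, that is, $w(t)=Ce^{-\theta t}$ with $\theta>0$. Then $G_\beta(t)=w(t)E(e^{-\theta\beta\varepsilon})$. A change in $\beta$ can be absorbed in $\alpha_0$ while $b$ is held fixed, so every $\beta'\in\mathcal B$ is compatible with the data (Morikawa and Kim, 2021; Li et al., 2023).

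### 3.2 Commonly used links

We consider the following links:

- Probit: $\Psi=\Phi$, the standard normal distribution function;
- Robit: the $t$ distribution function with any $\nu>0$ degrees of freedom, including the Cauchy link;
- complementary log-log: $\Psi(t)=1-\exp(-e^t)$;
- log-log: $\Psi(t)=\exp(-e^{-t})$.

The condition on the covariates is

- **(C4)** For some $x_0$ and $d$, the set $\{r\in\mathbb R:x_0+rd\in\mathcal S_x\}$ has a finite accumulation point, and $R(x_0+rd)$ is not constant on it.

It holds if one continuous covariate affects the response rate while the others are held fixed. An arbitrarily short range of that covariate is enough.

**Theorem 3.4.** *Let $\Psi$ be one of the four links above, and assume (C1)–(C4). If $F$ is not symmetric about any point, then $\mathcal I(\phi)=\{\phi\}$. If $F$ is symmetric, then $\mathcal I(\phi)=\{\phi,\phi^*\}$.*

Thus $|\beta|$ is always identified, and in particular $\beta=0$ is distinguished from every MNAR alternative in the model. Asymmetry of $F$ and (C4) are properties of the observed distribution. The theorem covers discrete and multimodal residuals, including mixtures, and needs no moment assumption beyond (C3).

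### 3.3 General links

We next ask which links behave like the Logistic link. We assume

- **(C5)** The set $\{s\in\mathbb R:E(e^{s\varepsilon})<\infty\}$ is open.

Recall that $F$ is *self-decomposable* if it is infinitely divisible with a Lévy density $j(r)/|r|$, where $j$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$ (Sato, 1999, Corollary 15.11). The normal, gamma, Laplace and logistic distributions are self-decomposable and satisfy (C5). Finite normal mixtures and bounded residuals also satisfy (C5).

**Theorem 3.5.** *Assume (C1)–(C5). Assume also either that the set in (C4) is all of $\mathbb R$, or that $\Psi$ is real analytic and $F$ is a finite normal mixture. Suppose that $\mathcal I(\phi)$ contains some $\phi'\ne\phi$ with $\beta\beta'\ge0$. Then there is $\theta>0$ such that:*

1. *The function $\operatorname{logit}\Psi(t)-\theta t$ is bounded on $\mathbb R$.*
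2. *Either this function is constant, or it has a limit neither at $+\infty$ nor at $-\infty$.*
3. *If $F$ is self-decomposable, this function is constant, so $\Psi$ is Logistic.*

Consequently, for every link outside this exceptional class, $\mathcal I(\phi)$ has at most one element of each sign. If $F$ is symmetric, it equals $\{\phi,\phi^*\}$. For self-decomposable residuals with $\mathcal B\neq\{0\}$, knowing the sign of $\beta$ identifies the model if and only if the link is not Logistic.

The theorem is in the spirit of Deny's (1960) description of the positive solutions of a convolution equation, and of the rescaled equations of Bogachev et al. (2015). Those results concern a function that equals an average of itself. Here two different averages are equated, and the resulting kernel changes sign. The oscillating alternative in part 2 does occur.

**Example 3.6.** Let $F$ be uniform on $(0,1)$, let $q=\sqrt2-1$, and put $w(t)=q^t\exp\{-0.1\sin(2\pi t)\}$. This function is strictly decreasing because $-\log q>0.2\pi$, and $w(t+1)=qw(t)$. Hence
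$$G_4(t-1)=\tfrac14(q^{-1}+1+q+q^2)\,G_1(t)=G_1(t).$$
The values $\beta=1$ and $\beta=4$ cannot be distinguished, although the link is not Logistic.

### 3.4 Categorical covariates

A finite support is usually as informative as the whole line.

**Proposition 3.7.** *Let $x$ be scalar, $\Psi$ real analytic and $F$ a finite normal mixture. Fix $\gamma$ and $\phi$ with $b\neq0$. For Lebesgue-almost every $(x_1,\dots,x_4)$, the set $\mathcal I(\phi)$ for $\mathcal S_x=\{x_1,\dots,x_4\}$ is the same as for $\mathcal S_x=\mathbb R$.*

Since $\phi$ then has three components, one would like three values to suffice, with no exceptional designs. We consider

- **(C6)** The set $\mathcal S_x$ contains either (a) three distinct collinear points on which $R$ is not constant, or (b) points $x_0,\ x_0+d_1,\ x_0+d_2,\ x_0+d_1+d_2$ with $R(x_0+d_j)\ne R(x_0)$ for $j=1,2$.

Case (b) covers two binary covariates. It also covers a binary variable that was intended as an instrument but affects response directly, together with one other covariate.

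Suppose that $\Psi$ is twice continuously differentiable with $\psi=\Psi'>0$, and define
$$A(t)=-\frac{w''(t)}{w'(t)}=\frac{2\psi(t)}{\Psi(t)}-\frac{\psi'(t)}{\psi(t)} .$$
This is the risk aversion index of Pratt (1964) for the function $-w$. It is constant exactly for the Logistic link.

**Theorem 3.8.** *Assume (C1)–(C3), with $\Psi$ as above, $F=N(\mu,\sigma^2)$ and $\mathcal B\ne\{0\}$.*

1. *If $A$ is convex and not constant, then (C6) implies $\mathcal I(\phi)=\{\phi,\phi^*\}$.*
2. *Conversely, let $\mathcal S_x$ be any given three-point subset of $\mathbb R$, or $\{0,1\}^2$. If $|\beta|$ is identified at every $\phi$ satisfying (C6), then $A$ is convex and not constant.*

**Example 3.9 (Checking the condition).**

- For the Probit link, $\mathcal B=\{\beta:|\beta|\sigma<1\}$ and $A(t)=t+2\Phi'(t)/\Phi(t)$. This is strictly convex because the normal hazard rate is strictly convex (Sampford, 1953).
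- For the complementary log-log link, $\mathcal B=\mathbb R$ and $A(t)=e^t\coth(e^t/2)-1$. This is convex and not constant, since $u\coth u$ is increasing and convex for $u>0$.
- For a Robit link, $A(t)\to0$ as $t\to\pm\infty$, so the condition fails.

Hence, with normal respondents and a varying response rate, $|\beta|$ is identified by every three-level design for the Probit and complementary log-log links. For Robit links, three levels can fail, but almost every four-level design succeeds. For the Logistic link, no design succeeds.

The proof also shows where the information lies. Under the condition of part 1, $\Psi^{-1}\{P(\delta=1\mid x)\}$ is an affine function of $b^\top x$ when $\beta=0$, and a strictly concave function of it otherwise.

## 4. Illustration

Beppu and Morikawa (2023) weaken their instrument in Scenarios S1 and S2 by letting its regression coefficient $\kappa_2$ approach zero. Both scenarios are unidentifiable at $\kappa_2=0$, but our results show that they fail in different ways.

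In S1, the link is Logistic, $F=N(0.3,1/2)$, $\gamma=0.4$ and $\phi=(0.7,-0.2,0.29)$. By Example 3.3, the identified set is the unbounded curve
$$\alpha_0'+0.3\beta'-\beta'^2/4=0.765975,\qquad \alpha_1'+0.4\beta'=-0.084 .$$

In S2, the link is Cauchy, $F=N(-0.36,1/2)$, $\gamma=0.59$, and the covariate is uniform on $(-1,1)$. Here $b=0.1478\ne0$, so Theorem 3.4 gives
$$\mathcal I(\phi)=\{(0.24,\,-0.1,\,0.42),\ (-0.0624,\,0.3956,\,-0.42)\}.$$

Whenever $F$ is symmetric and the means exist,
$$E(y\mid x)=\gamma^\top x+\mu+\frac{E\{(\varepsilon-\mu)\,w(\alpha_0+b^\top x+\beta\varepsilon)\}}{1+R(x)},$$
and passing to $\phi^*$ changes the sign of the last term. The two candidates for $E(y)$ therefore lie at equal distances on either side of its value under missingness at random. Prior knowledge of the direction of selection, such as that used in their analysis of CD4 counts, picks out one of them.

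## 5. Conclusion

We determined the identified set of the respondents' linear model without an instrument. For four commonly used non-Logistic links, the only ambiguity is the reflection of a symmetric residual. The complete loss of $\beta$ under the Logistic link is an exceptional property of that link. With normal respondents, a convexity condition decides whether three covariate values are enough.

The results have limitations. First, identification comes from the known link and the linear index. It does not protect against misspecification of either, and we expect it to be weak for links that are nearly Logistic over the relevant range. We have not studied finite-sample behaviour. Second, the residual must be independent of the covariates among respondents. Third, for links not covered by Theorem 3.4, we bound the identified set by two points but do not decide whether asymmetry removes one of them.

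## Appendix A. Technical Proofs

We write $X_-=\max(-X,0)$ and $\hat f(\omega)=\int e^{i\omega t}f(t)\,dt$. The variable $Z$ is standard normal, and the constants $C$ and $C_k$ may change from line to line.

**Proof of Lemma 3.1.** The parameter $\phi$ enters the observed distribution only through (1). Equality almost everywhere extends to $\mathcal S_x$ by continuity. Given $\beta'$, we have $\alpha_0'+b'^\top x=G_{\beta'}^{-1}\{R(x)\}$ on $\mathcal S_x$, which determines $(\alpha_0',b')$ by (C1). ∎

Suppose that $\phi'\in\mathcal I(\phi)$ and (C4) holds. Suppose also that either the set in (C4) is $\mathbb R$, or $G_\beta$ and $G_{\beta'}$ are real analytic. Then the identity in Lemma 3.1 holds along the whole line $x_0+rd$. Since $b^\top d\ne0$ and both functions are strictly decreasing, there are $c\in\mathbb R$ and $\rho>0$ such that
$$G_\beta(t)=G_{\beta'}(c+\rho t)\qquad\text{for all }t\in\mathbb R. \tag{2}$$

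We first give three lemmas for Theorem 3.4.

**Lemma A.1.** *For the four links of Section 3.2 and any $\beta\in\mathcal B$, the function $G_\beta$ is real analytic.*

*Proof.* It suffices to show that $w$ is holomorphic in a strip $|v|<v_0$, with $|w(t+iv)|\le C\{1+w(t-1)\}$. The expectation defining $G_\beta$ is then locally dominated in the strip.

For the log-log link, $|1/\Psi(t+iv)|\le1/\Psi(t)$. For the complementary log-log link and $|v|\le1$,
$$|\exp(e^{t+iv})-1|\ge\exp(e^t\cos v)-1\ge 1/w(t-1).$$

For a Robit link, $|\psi(t+iv)|\le C\psi(t)\le C\Psi(t)$ when $|v|\le\sqrt\nu/2$. Thus $|\Psi(t+iv)-\Psi(t)|\le C|v|\Psi(t)$, and $|\Psi(t+iv)|\ge\Psi(t)/2$ for small $|v|$.

For the Probit link, write $\Phi(z)=\Phi'(z)\int_0^\infty e^{zu-u^2/2}du$ with $z=t+iv$. The integral is asymptotic to $1/|t|$ as $t\to-\infty$, uniformly in $|v|\le1$, and $|\Phi'(z)|\ge\Phi'(t)$. Hence $|\Phi(z)|\ge\Phi(t)/2$ for $t\le-T$, with $T$ large. For $t\ge-T$, the same bound holds for small $|v|$ because $|\Phi(z)-\Phi(t)|\le C|v|$. ∎

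**Lemma A.2.** *Let $g:\mathbb R\to\mathbb R$ be continuous, polynomially bounded and not a polynomial. Suppose that $L_\pm(z)=\int_0^\infty e^{-zr}g(\pm r)\,dr$ continue holomorphically from $\operatorname{Re}z>0$ across every nonzero point of the imaginary axis. Let $\Delta$ be a finite signed measure such that $\int|g(t+u)|\,|\Delta|(du)$ is polynomially bounded in $t$. If $\int g(t+u)\Delta(du)=0$ for all $t$, then $\Delta=0$.*

*Proof.* Put $g_\tau(r)=e^{-\tau|r|}g(r)$. As $\tau\downarrow0$, we have $\hat g_\tau(\omega)\to\Gamma(\omega):=L_+(-i\omega)+L_-(i\omega)$ locally uniformly on $\omega\ne0$. The function $\Gamma$ is analytic on each half-line, and $\Gamma(-\omega)=\overline{\Gamma(\omega)}$. If it vanished identically on a half-line, the distribution $\hat g$ would be supported at $0$, and $g$ would be a polynomial. Its zeros are therefore isolated.

By dominated convergence, $\int g_\tau(t+u)\Delta(du)\to0$ as a tempered distribution. The Fourier transform of this function is $\hat g_\tau(\omega)\int e^{-i\omega u}\Delta(du)$. Hence $\Gamma(\omega)\int e^{-i\omega u}\Delta(du)=0$ for $\omega\neq0$. The Fourier transform of $\Delta$ is continuous and vanishes on a dense set, so $\Delta=0$. ∎

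**Lemma A.3.** *Let $\Psi$ be one of the four links of Section 3.2. Let $X$ and $X'$ be random variables and $\rho>0$. If $E\,w(t+X)=E\,w(\rho t+X')<\infty$ for all $t$, then $\rho=1$ and $X$ and $X'$ have the same law.*

*Proof.* Write $G(t)=E\,w(t+X)$, and let $\Delta$ be the law of $X$ minus the law of $X'$. Every estimate for $X$ below also applies to $X'$.

*Log-log link.* Here $1+G(t)=E\exp(e^{-t}e^{-X})$, so $e^{-X}$ has an everywhere finite moment generating function. Also $G(t)\sim e^{-t}E(e^{-X})$ as $t\to\infty$. Thus $\rho=1$, and the moment generating functions of $e^{-X}$ and $e^{-X'}$ agree.

*Complementary log-log link.* The function $g(r)=e^rw(r)$ is bounded, equals $1+O(e^r)$ as $r\to-\infty$, and decays faster than any exponential as $r\to\infty$. Hence $E(e^{-X})<\infty$ and
$$e^tG(t)=E\{e^{-X}g(t+X)\}\to E(e^{-X})\qquad(t\to-\infty).$$
Thus $\rho=1$. For this $g$, the function $L_+$ is entire and $L_-(z)-1/z$ is holomorphic in $\operatorname{Re}z>-1$. Lemma A.2, applied to $e^{-u}\Delta(du)$, gives $\Delta=0$.

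*Robit link.* Expanding the density at infinity gives $1-\Psi(r)=r^{-\nu}h(r^{-2})$ for large $r$, where $h$ is holomorphic near $0$ and $h(0)>0$. Hence $w(r)\sim|r|^\nu/h(0)$ as $r\to-\infty$, and $E(X_-^\nu)<\infty$. Since $w(t+u)\le C(1+|t|)^\nu(1+u_-)^\nu$, dominated convergence gives $G(t)\sim|t|^\nu/h(0)$ as $t\to-\infty$. Thus $\rho=1$.

For large $r_0$, the functions $w(r)$ and $w(-r)=1/w(r)$ extend holomorphically to $\operatorname{Re}r\ge r_0$ with polynomial growth. Rotating the ray $[r_0,\infty)$ about $r_0$ through $\pm\pi/4$ continues their Laplace transforms to $|\arg z|<3\pi/4$. Lemma A.2 with $g=w$ gives $\Delta=0$.

*Probit link.* We use $\log w(r)\sim-r|r|/2$ as $|r|\to\infty$, and $e^{r^2/2}\le w(r)\le Ce^{r^2/2+|r|}$ for $r\le0$. Finiteness of $G(-k)$ gives
$$E\exp(X_-^2/2+kX_-)<\infty\qquad\text{for every }k\ge0. \tag{3}$$
If $0\le t<u$, then $(u-t)^2\le u^2-t^2$. Together with (3), this yields, for every $k\ge 0$,
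$$G^-(t):=E\{w(t+X);\,t+X<0\}\le C_ke^{-t^2/2-kt}\qquad(t\ge0). \tag{4}$$

*Step I: $\rho=1$.* Let $q=\liminf_{u\to\infty}\{-2u^{-2}\log P(X\le-u)\}$. By (3), $q\in[1,\infty]$. Put $s=1/q$. We claim that
$$\limsup_{t\to\infty}\frac{2\log G(t)}{t^2}=-\frac1{1+s},\qquad \limsup_{t\to-\infty}\frac{2\log G(t)}{t^2}=\frac1{1-s}, \tag{5}$$
where $1/0=\infty$.

For the lower bounds, suppose first that $q<\infty$, and take $u_n$ attaining the lower limit. Since $G(\lambda u_n)\ge w\{(\lambda-1)u_n\}P(X\le-u_n)$, the lower limit of $2\log G(t)/t^2$ along $t=\lambda u_n$ is at least
$$\frac{-(\lambda-1)|\lambda-1|-q}{\lambda^2}.$$
Take $\lambda=1+q$ for the first bound. For the second, take $\lambda=1-q$ if $q>1$, and let $\lambda\uparrow0$ if $q=1$. If $q=\infty$, use $G(t)\ge w(t+K)/2$, where $P(X\le K)\ge1/2$.

For the upper bounds, fix $s_1>s$. For some $K$, the variable $X_-$ is stochastically smaller than $K+\sqrt{s_1}|Z|$. Hence $Ef(X)\le2Ef(\sqrt{s_1}Z-K)$ for every nonnegative decreasing $f$. Since $w(r)\le2\Phi(-r)$ for $r\ge0$,
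$$G(t)\le G^-(t)+4\Phi\{(K-t)/\sqrt{1+s_1}\}.$$
With (4), letting $s_1\downarrow s$ gives the first upper bound. The second is needed only for $s<1$. Choose $s_1>s$ and $a>1$ with $as_1<1$. Then $w(r)\le Ce^{ar^2/2}$ on $\mathbb R$, so
$$G(t)\le C\exp\left\{\frac{a(t-K)^2}{2(1-as_1)}\right\}.$$
Letting $a\downarrow1$ and $s_1\downarrow s$ completes the proof of (5).

Let $s'$ be the value of $s$ for $X'$. By (5), $1+s'=\rho^2(1+s)$ and $1-s'=\rho^2(1-s)$. Adding these gives $\rho=1$.

*Step II: $\Delta=0$.* Let $L(z)=\int e^{-zu}\Delta(du)$. By (3), $L$ is holomorphic in $\operatorname{Re}z>0$ and continuous up to the boundary, with
$$|L(z)|\le C\exp\{(\operatorname{Re}z)^2/2\},\qquad |L(i\omega)|\le2 .$$
Put $J(t)=\int w(t+u)1(t+u\ge0)\,\Delta(du)$. Clearly $|J|\le2$. Since $\int w(t+u)\Delta(du)=0$, the bound (4) for $X$ and $X'$ gives $|J(t)|\le C_ke^{-t^2/2-kt}$ for $t\ge0$. For real $z\ge1$, Fubini's theorem gives
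$$|L(z)|\int_0^\infty e^{zr}w(r)\,dr=\left|\int e^{zt}J(t)\,dt\right|\le2+C_ke^{(z-k)^2/2}.$$
The integral on the left is at least $e^{z(z-1)}\Phi(-z)\ge C^{-1}e^{z^2/2-2z}$. As $k$ is arbitrary, $f(z)=e^{kz}L(z)$ is bounded on $[0,\infty)$ for every $k\ge0$.

We now use the argument of Hardy (1933). Fix $k$, and choose $C$ so that $|f|\le C$ on $[0,\infty)$ and $|f(u+iv)|\le Ce^{u^2}$ for $u\ge0$. For $\tau>0$, the function $f(z)e^{i\tau z^2}$ has modulus $|f|e^{-2\tau uv}$. This is at most $C$ on $[0,\infty)$ and on $\{0\le u\le2\tau v\}$. The rest of the first quadrant is a sector of angle less than $\pi/2$, so the Phragmén–Lindelöf theorem gives the same bound there.

Letting $\tau\downarrow0$ and using $f(\bar z)=\overline{f(z)}$, we find that $f$ is bounded in the right half-plane. It is therefore bounded by its supremum on the imaginary axis. Thus $|L(z)|\le2e^{-k\operatorname{Re}z}$ for every $k$. Hence $L=0$ and $\Delta=0$. ∎

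**Proof of Theorem 3.4.** Let $\phi'\in\mathcal I(\phi)$. By Lemma A.1, equation (2) holds. By Lemma A.3, $\beta\varepsilon$ and $c+\beta'\varepsilon$ have the same law. Let $\chi$ be the characteristic function of $\varepsilon$. Then $|\chi(\beta\omega)|=|\chi(\beta'\omega)|$ for all $\omega$. If $|\beta|\neq|\beta'|$, iterating this identity gives $|\chi|\equiv1$, contrary to (C1).

Hence either $\beta'=\beta$, or $\beta'=-\beta\ne0$ and $F$ is symmetric. Lemma 3.1 and Example 3.2 complete the proof. ∎

For normal residuals we use the function
$$H(s,t)=E\,w(t+\sqrt sZ).$$
Suppose that $H(s_2,\cdot)$ is finite for some $s_2>0$. Since $w(t+\sqrt sZ)\le w(t)+w(t+\sqrt{s_2}Z)$ for $0\le s\le s_2$, the function $H$ is finite and continuous on $[0,s_2]\times\mathbb R$. For $s>0$,
$$H(s,t)=(2\pi s)^{-1/2}e^{-t^2/(2s)}\int w(r)e^{-r^2/(2s)+rt/s}\,dr .$$
The integral is a Laplace transform in $(1/s,t/s)$. Hence $H$ is jointly analytic for $0<s<s_2$, where $H_s=H_{tt}/2$, and $H(s_2,\cdot)$ is analytic. In particular, if $F$ is a finite normal mixture and $\Psi$ is analytic, then $\mathcal B$ is a symmetric interval and $G_\beta$ is analytic for every $\beta\in\mathcal B$.

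**Proof of Theorem 3.5.** Under either set of assumptions, (2) holds. Replacing $\varepsilon$ by $-\varepsilon$ if necessary, we may assume $\beta,\beta'\ge0$. By Lemma 3.1, $\beta\ne\beta'$.

*Step I: $\rho=1$.* Otherwise, after exchanging the two parameters, $\rho>1$. Put $U=t+\beta\varepsilon$ and $V=c+\rho t+\beta'\varepsilon$. By (2),
$$E\{w(U)-w(V)\}_+=E\{w(V)-w(U)\}_+ . \tag{6}$$
Fix $\lambda\in(1,\rho)$, and fix $K$ with $P(|\varepsilon|\le K)\ge1/2$.

Suppose that $\beta'>\beta$. Let $r=t-\beta K$, with $t$ sufficiently negative. On $\{|\varepsilon|\le K\}$, we have $V\le\lambda r<r\le U$. On $\{V>U\}$, we have $\varepsilon>a|r|$ for a fixed $a>0$, and hence $U\ge r$. By (6) and Markov's inequality,
$$\tfrac12\{w(\lambda r)-w(r)\}\le w(r)P(\varepsilon>a|r|)\le Cw(r)/|r|.$$
Iterating shows that $w(\lambda^nr)$ is bounded in $n$. This contradicts $w(-\infty)=\infty$.

Suppose that $\beta'<\beta$. Let $r=t+\beta K$, with $t$ sufficiently large. On $\{|\varepsilon|\le K\}$, we have $U\le r<\lambda r\le V$. On $\{U>V\}$, we have $\varepsilon>ar$ for a fixed $a>0$, and hence $V\ge\lambda r$. Therefore
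$$\tfrac12\{w(r)-w(\lambda r)\}\le Cw(\lambda r)/r.$$
Iterating gives $w(r)\le Cw(\lambda^nr)\to0$, again a contradiction.

*Step II: a kernel with one change of sign.* We may now assume $0\le\beta<\beta'$. With $\xi=\varepsilon+c/(\beta'-\beta)$, a shift of $t$ turns (2) into $E\,w(t+\beta\xi)=E\,w(t+\beta'\xi)$. Equivalently,
$$E\{w(t+\beta\xi)-w(t+\beta'\xi);\,\xi>0\}=E\{w(t+\beta'\xi)-w(t+\beta\xi);\,\xi<0\}.$$
Both integrands are nonnegative. Let $k(r)=P(\beta\xi\le r)-P(\beta'\xi\le r)$, which is nonnegative for $r>0$ and nonpositive for $r<0$. Integrating the last display over $(t,\infty)$, and using Tonelli's theorem and $w(\infty)=0$, gives
$$\int_0^\infty w(t+r)k(r)\,dr=\int_{-\infty}^0w(t+r)|k(r)|\,dr . \tag{7}$$
The left side is at most $w(t)(\beta'-\beta)E|\xi|<\infty$. Since $k$ does not vanish almost everywhere, (7) shows that it has mass on both half-lines. As $w$ is strictly decreasing, (7) also gives $\int k>0$.

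Let $M(z)=E(e^{z\xi})$, and put
$$D(z)=\int e^{-zr}k(r)\,dr=\frac{M(-z\beta)-M(-z\beta')}{z}.$$
Let $\bar\theta=\sup\{z>0:M(-z\beta')<\infty\}$, which is positive by (C5). On $[0,\bar\theta)$, the function $D$ is continuous and strictly decreasing, and $D(0)>0$. Moreover, $D(z)\to-\infty$ as $z\uparrow\bar\theta$. This follows from (C5) and $\beta<\beta'$ if $\bar\theta<\infty$, and from the negative part of $k$ otherwise. Hence $D(\theta)=0$ for some $\theta\in(0,\bar\theta)$.

Define
$$g(t)=e^{\theta t}w(t),\qquad\kappa(r)=e^{-\theta r}k(r),\qquad\ell(r)=\int_r^\infty\kappa(u)\,du,\qquad Q(t)=\int g(t+r)\ell(r)\,dr .$$
Since $\int\kappa=0$ and $\theta<\bar\theta$, the function $\ell$ is continuous and nonnegative, with $\ell(0)>0$ and $\ell(r)\le Ce^{-a|r|}$ for some $a>0$. By Tonelli's theorem,
$$Q(t)=\int\kappa(r)\int_t^{t+r}g(u)\,du\,dr .$$
If $Q$ is finite, it follows from $\int\kappa=0$ that
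$$Q(t_2)-Q(t_1)=\int_{t_1}^{t_2}e^{\theta t}\int w(t+r)k(r)\,dr\,dt. \tag{8}$$
Because $w$ is decreasing, we also have
$$Q(t)\ge g(t)\int_{-\infty}^0e^{\theta r}\ell(r)\,dr,\qquad \int_0^\infty g(t+r)\ell(r)\,dr\le g(t)\int_0^\infty rk(r)\,dr<\infty. \tag{9}$$

*Step III: $g$ is bounded above and away from zero.* To show that $Q$ is finite, replace $k$ by $k_N=k\,1_{[-N,\infty)}$. For large $N$, the corresponding function $D_N$ has a root $\theta_N\ge\theta$. Since $D_N\downarrow D$, we have $\theta_N\to\theta$. Define $g_N$, $\ell_N$ and $Q_N$ from $(k_N,\theta_N)$ as above.

The function $\ell_N$ vanishes on $(-\infty,-N]$, so $Q_N$ is finite by the second part of (9). By (7) and (8), $Q_N$ is nondecreasing. The first part of (9) then shows that $g_N$ is bounded on $(-\infty,0]$. Thus $g(t)\le Ce^{(\theta_N-\theta)|t|}$ for $t\le0$. Taking $\theta_N-\theta<a$ shows that $Q$ is finite.

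By (7) and (8), $Q$ is a positive constant. By (9), $g$ is bounded. Choose $K$ such that $(\sup g)\int_{|r|>K}\ell\le Q/2$. For $|r|\le K$, we have $g(t+r)\le e^{2\theta K}g(t-K)$, so
$$Q/2\le e^{2\theta K}g(t-K)\int\ell .$$
Hence $\inf g>0$. Since $\log g(t)=\theta t-\operatorname{logit}\Psi(t)$, part 1 follows.

*Step IV: oscillation.* The bounded function $f=g-Q/\int\ell$ satisfies $\int f(t+r)\ell(r)\,dr=0$. The function $\hat\ell$ is analytic in a strip, has bounded derivatives on $\mathbb R$, and satisfies $\hat\ell(0)>0$. Its real zero set $\mathcal Z$ is therefore locally finite, symmetric and does not contain $0$. The distribution $\hat f$ is supported in $\mathcal Z$.

Let $\zeta$ be any Schwartz function with compactly supported Fourier transform. Then $f*\zeta$ is bounded and has finite spectrum, so it is a trigonometric polynomial with no constant term. If $f$ has a limit at $+\infty$ or at $-\infty$, then so does $f*\zeta$, which forces $f*\zeta=0$. As $\zeta$ is arbitrary, $f=0$. This proves part 2.

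For part 3, it suffices to show that $\mathcal Z$ is empty. Fix $\omega\ne0$. Integration by parts gives $\hat\ell(\omega)=D(\theta-i\omega)/(i\omega)$. Let $\xi$ have Gaussian variance $\tau^2$ and Lévy density $j(r)/|r|$. The Lévy–Khintchine formula for exponential moments (Sato, 1999, Theorem 25.17) gives, for $0<u\le\beta'$,
$$-\log\frac{|M\{(i\omega-\theta)u\}|}{M(-\theta u)}=\frac{\tau^2u^2\omega^2}{2}+\int(1-\cos\omega r)e^{-\theta r}\frac{j(r/u)}{|r|}\,dr .$$
The function $j(r/u)$ is nondecreasing in $u$. It cannot be the same almost everywhere for two values of $u$ unless $j=0$ almost everywhere. Since $\xi$ is nondegenerate, the right side is positive and strictly increasing in $u$. The left side is zero at $u=0$.

Now $M(-\theta\beta)=M(-\theta\beta')$, so $|M\{(i\omega-\theta)\beta'\}|<|M\{(i\omega-\theta)\beta\}|$. Hence $D(\theta-i\omega)\ne0$, as required. ∎

**Proof of Proposition 3.7.** We use a dimension count of the kind in Sontag (2002). Let
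$$f(\phi',x)=G_{\beta'}(\alpha_0'+b'x)-G_\beta(\alpha_0+bx).$$
Split the parameter space into the open set on which $\beta'$ is a nonzero interior point of $\mathcal B$, and at most three planes on which $\beta'$ is zero or an endpoint. Each piece has dimension at most three, and $f$ is jointly analytic on its product with $\mathbb R$.

Suppose that $f(\phi',\cdot)$ vanishes at $x_1,\dots,x_4$ but not identically. Then there are integers $n_i\ge0$ such that
$$\partial_x^{n_i}f(\phi',x_i)=0\ne\partial_x^{n_i+1}f(\phi',x_i)\qquad(i=1,\dots,4).$$
For each piece and each $(n_1,\dots,n_4)$, the implicit function theorem shows that the solutions $(\phi',x_1,\dots,x_4)$ form a smooth manifold of dimension at most three. Its projection to $\mathbb R^4$ is a null set, and there are countably many such manifolds. ∎

Theorem 3.8 rests on the following lemma. Its Step I is a classical argument for the sign of a third moment (MacGillivray, 1981). Related convexity conditions appear in the correlation inequalities of Ellis et al. (1976).

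**Lemma A.4.** *Suppose that $A$ is convex and not constant, that $0\le s_1<s_2$, and that $H(s_2,\cdot)$ is finite. Then the function $T_{s_1,s_2}$ defined by $H\{s_2,T_{s_1,s_2}(t)\}=H(s_1,t)$ is strictly increasing and strictly convex.*

*Proof.* Let $v=-w'$, so that $A=-(\log v)'$ and
$$\int_0^\infty v<\infty,\qquad\int_{-\infty}^0v=\infty. \tag{10}$$
If $A$ were affine and not constant, then $\log v$ would be quadratic, contrary to (10). So $A$ is not affine.

*Step I: $A_s:=-H_{tt}/H_t$ satisfies $A_s''>0$ for $0<s<s_2$.* We have $-H_t(s,t)=E\,v(t+\sqrt sZ)$. Differentiating its logarithm three times shows that $-s^3A_s''(t)$ is the third central moment of the density
$$p(r)\propto v(r)\exp\{-(r-t)^2/(2s)\}.$$
Let $m$ be the mean of $p$, and put $\Lambda(r)=\log p(m+r)-\log p(m-r)$ for $r\ge0$. Up to an additive constant, $\Lambda'(r)=-A(m+r)-A(m-r)$. This is nonincreasing because $A$ is convex, and it is not constant because $A$ is not affine. Thus $\Lambda$ is concave, is not identically zero, and satisfies $\Lambda(0)=0$.

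Since $\int_0^\infty r\{p(m+r)-p(m-r)\}\,dr=0$, the function $\Lambda$ takes both signs. It is therefore positive on some interval $(0,r_0)$ and negative on $(r_0,\infty)$. The third central moment equals
$$\int_0^\infty r(r^2-r_0^2)\{p(m+r)-p(m-r)\}\,dr<0 .$$

*Step II: convexity of $T$.* Fix $0<s_0<s_2$, and write $T(s,t)=T_{s_0,s}(t)$ for $s_0\le s<s_2$. Implicit differentiation and $H_s=H_{tt}/2$ give $\partial_sT=A_s(T)/2$. Differentiating in $t$,
$$\partial_s\log T_t=\tfrac12A_s'(T),\qquad\partial_s\frac{T_{tt}}{T_t}=\tfrac12A_s''(T)\,T_t>0 .$$
Since $T(s_0,t)=t$, we obtain $T_{tt}>0$ for $s>s_0$.

Finally, choose $s_1<s_3<s_4<s_2$, and write $T_{s_1,s_2}=T_{s_4,s_2}\circ T_{s_3,s_4}\circ T_{s_1,s_3}$. All three factors are strictly increasing, and the middle one is strictly convex. By continuity of $H$, the outer two are pointwise limits of convex functions. The composition is therefore strictly convex. ∎

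**Proof of Theorem 3.8.** Put $s=\beta^2\sigma^2$ and $\eta(x)=\alpha_0+\beta\mu+b^\top x$, so that $R(x)=H\{s,\eta(x)\}$.

For part 1, suppose that two equivalent parameters have $s<s'$. Then $\eta'(x)=T_{s,s'}\{\eta(x)\}$ on $\mathcal S_x$, where both $\eta$ and $\eta'$ are affine. In case (a) of (C6), $\eta$ takes three distinct values, and the graph of $T_{s,s'}$ has three collinear points. In case (b), $T=T_{s,s'}$ satisfies
$$T(t+m_1+m_2)-T(t+m_1)-T(t+m_2)+T(t)=0$$
for some $t$ and some $m_1m_2\ne0$. Both conclusions contradict Lemma A.4. Hence $|\beta'|=|\beta|$, and Lemma 3.1 and Example 3.2 finish the proof.

For part 2, let the three points be $x_1<(1-p)x_1+px_3<x_3$. If $\mathcal S_x=\{0,1\}^2$, take $p=1/2$ and consider parameters for which $\eta$ has equal slopes in the two covariates. For small $s>0$, put $S_s(t)=w^{-1}\{H(s,t)\}$. Suppose that
$$(1-p)S_s(t_1)+pS_s(t_3)-S_s\{(1-p)t_1+pt_3\} \tag{11}$$
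vanished for some $t_1<t_3$. Choose $\eta$ with extreme values $t_1$ and $t_3$ on $\mathcal S_x$. Then $S_s\circ\eta$ is affine on $\mathcal S_x$, so a parameter with $\beta^2\sigma^2=s$ is equivalent to one with $\beta'=0$. This contradicts the hypothesis.

By continuity, (11) has a constant sign on $\{t_1<t_3\}$. A continuous function with this property is convex or concave. A Taylor expansion gives $H(s,t)=w(t)+sw''(t)/2+o(s)$; the contribution of $\{\sqrt s|Z|>1\}$ is exponentially small because $\mathcal B\neq\{0\}$. Therefore
$$2\{t-S_s(t)\}/s\to A(t)\qquad(s\downarrow0),$$
and $A$ is convex or concave.

A nonconstant concave $A$ would tend to $-\infty$ at $+\infty$ or at $-\infty$. In the first case, $v=-w'$ is eventually increasing. In the second, $v$ is integrable at $-\infty$. Both contradict (10). A constant $A$ gives the Logistic link, which is excluded by Example 3.3. Hence $A$ is convex and not constant. ∎
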